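# From Diagonal to Dense: The Optimal Number of Fixed-Point Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-Point RNNs evaluate a dense linear recurrence by repeatedly running a parallelizable diagonal one. Whether a better iteration could always keep the number of repetitions small has been open. We determine the optimal number, up to logarithmic factors, over all iterations built from diagonal scans at logarithmic precision and arbitrary token-wise maps. Consider a non-expansive recurrence of dimension $d$ and length $T$, and scans of width $\Theta(d)$. The optimum is $\min\{T,d\}$ for unstructured transitions, $\min\{\sqrt T,d\}$ for gated Kronecker products, and $1+\min\{T,(rT)^{2/3}/d^{1/3},d\}$ for products of $r$ Householder factors. The lower bounds are unconditional and hold for orthogonal transitions and constant error. They rest on a new communication bound: for random orthogonal transitions, $\ell$ rounds with $o(d^2)$ bits per token in total recover at most a fraction $(\ell+1)/T+o(1)$ of the state variance. The Householder rate is attained by a new multilevel solver.

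## 1 Introduction

Diagonal linear RNNs such as Mamba (Gu & Dao, 2023) can be trained with parallel scans, but at fixed depth they track only simple states (Merrill et al., 2024). Input-dependent dense transitions,
$$h_t=A_th_{t-1}+b_t,\qquad h_t\in\mathbb R^d,\quad h_0=0, \tag{1}$$
remove this limitation. A parallel scan for Eq. (1), however, has to carry products of transitions. These generally take $d^2$ numbers to describe, even if each $A_t$ takes only $O(d)$.

Movahedi et al. (2025) propose to avoid these products altogether. Their Fixed-Point RNNs alternate a token-wise channel mixer with a narrow diagonal scan until the states of a dense RNN emerge. They study Householder, low-rank and Kronecker mixers, note that the number of iterations can be as large as $T$, and leave faster convergence to future work. Two questions therefore decide what the approach can achieve:

1. Is slow convergence a defect of one particular iteration? Could hidden-state-dependent gates, momentum or a learned solver reach every dense RNN in polylogarithmically many narrow scans?
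2. How does the best possible number of iterations depend on the structure of $A_t$?

We answer both. No iteration is always fast, and the optimal count follows a different power law for each structure (Tab. 1).

| Transitions | Optimal number of iterations at scan width $w\ge d$ |
|---|---|
| Unstructured | $\min\{T,\ d^2/w\}$ |
| Kronecker product with a diagonal gate | $\min\{\sqrt{Td/w},\ d^2/w\}$ |
| $r$ Householder factors, or symmetric rank-$r$ update | $\min\{T,\ (rT)^{2/3}/w^{1/3},\ d^2/w\}$ |

*Table 1: Thm. 3.1, up to an additive constant and powers of $\log(Td)$.*

**Summary.** Our contributions are:

1. We prove a round lower bound for approximating a product of random orthogonal matrices applied to a vector (Thm. 3.2). It determines the best interpolation from diagonal to dense below $d^2$ bits per token, including the leading constant (Thm. 3.3).
2. We derive lower bounds for every row of Tab. 1 (Thm. 4.1). Weights may be untied, so these are also polynomial depth lower bounds for diagonal networks that imitate one dense layer of the same state size.
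3. We give matching solvers (Thms. 4.2 and 4.3). For Householder transitions, ours needs polynomially fewer scans than the chunkwise method.

## 2 Background

**Dense selective RNNs.** A token is a pair $x_t=(A_t,b_t)$ with $\|b_t\|\le1$. Norms are Euclidean or spectral. We take $d\ge2$ and let $T$ be a power of two. The transitions come from one of four families:

- **Dense ($\mathcal D$):** all $A$ with $\|A\|\le1$.
- **Kronecker ($\mathcal K$):** $A=(Q^1\otimes Q^2)\Lambda$ for square $d$, where $Q^1,Q^2\in\mathbb R^{\sqrt d\times\sqrt d}$, $\Lambda$ is diagonal, and all three have norm at most $1$.
- **Householder ($\mathcal H_r$):** $A=\prod_{i=1}^r(I-\alpha_iu_iu_i^\top)$, with unit vectors $u_i$, $\alpha_i\in[0,2]$ and $1\le r\le d$.
- **Low rank ($\mathcal L_r$):** $A=I-\sum_{i=1}^r\alpha_iu_iu_i^\top$ with $\|A\|\le1$. Diagonalizing $A$ shows $\mathcal L_r\subseteq\mathcal H_r$.

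Structured transitions are supplied through their factors. These are the mixer structures of Movahedi et al. (2025), imposed directly on $A_t$ and with negative eigenvalues allowed, as in Grazzi et al. (2025). The family $\mathcal H_r$ consists of the transitions of DeltaProduct (Siems et al., 2025).

**Related works.** Iterative parallel evaluation of recurrences includes Parareal (Lions et al., 2001), multigrid in time (Falgout et al., 2014), Newton and diagonal quasi-Newton methods (Lim et al., 2024; Gonzalez et al., 2024), and looped state-space models (Schöne et al., 2025; Chiang, 2027). These works analyze particular iterations. We optimize over all iterations of a given width.

Limits of diagonal models have been derived from circuit complexity (Merrill et al., 2024), group theory (Shakerinava et al., 2026) and Lie theory (Heo et al., 2026). A fixed finite automaton cannot force polynomially many iterations, since logarithmic depth suffices for it (Liu et al., 2023).

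The closest lower bound is that of Zubić et al. (2026). They convert layers into rounds of communication, a reduction we also use, and then apply bounds for pointer chasing (Nisan & Wigderson, 1993; Mao et al., 2025). A pointer map on $d$ states has only $d\log d$ bits, so such bounds become vacuous once the scan is as wide as the dense state. Our question starts at that width. Langberg et al. (2019) bound the rounds needed for exact matrix–vector chains over $\mathbb F_2$ on a line network, where messages cannot skip players.

We borrow the idea of disclosing parts of an input about which too much is known. It comes from density-restoring partitions (Göös et al., 2017; Mao et al., 2025).

## 3 Fixed-Point Iterations as Protocols

We first define the admissible iterations and state the main result (Sec. 3.1). We then isolate the communication problem behind the lower bounds (Sec. 3.2) and apply it to dense transitions (Sec. 3.3).

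### 3.1 Diagonal Solvers

A *diagonal solver* with width $w\ge d$ and precision $p$ runs $\ell\ge1$ iterations. In iteration $j$, token $t$ chooses vectors $\lambda_t^j,\xi_t^j$, each consisting of $w$ numbers of $p$ bits. The recurrence
$$z_t^j=\lambda_t^j\odot z_{t-1}^j+\xi_t^j,\qquad z_0^j=0, \tag{2}$$
is evaluated, and token $t$ receives $z_{t-1}^j$ and $z_t^j$. After the last iteration it outputs $\hat h_t$. All its choices are arbitrary measurable functions of $t$, $j$, $x_t$, the values it has received so far, and a shared random seed.

Eq. (2) is evaluated by the usual parallel scan (Blelloch, 1990). Each dyadic interval stores a gate product and an offset, rounded to $p$ bits per entry and computed from those of its two halves. The state $z_t^j$ is computed from the dyadic intervals that tile $[1,t]$. An interval is therefore summarized by
$$W=2wp\ \text{ bits.}$$

This model allows hidden-state dependence, momentum, untied weights and token-wise networks of any size. Matrix states are covered by counting their entries in $w$.

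A solver is *$\varepsilon$-accurate* for a family if $\mathbb E\|\hat h_t-h_t\|^2\le\varepsilon^2$ for every $t$ and every input sequence from that family. Let $\ell^*$ be the least number of iterations of such a solver. The notation $\tilde O,\tilde\Theta$ hides powers of $\log(Td)$, and $c,C$ denote positive absolute constants.

> **Theorem 3.1.** Let $1/(Td)\le\varepsilon\le1/2$, and use fixed-point numbers with $p=\lceil C_0\log(Td)\rceil$ bits for a sufficiently large constant $C_0$. Then
> $$\ell^*(\mathcal D)=\tilde\Theta\big(1+\min\{T,\ d^2/w\}\big),$$
> $$\ell^*(\mathcal K)=\tilde\Theta\big(1+\min\{\sqrt{Td/w},\ d^2/w\}\big),$$
> $$\ell^*(\mathcal H_r),\ \ell^*(\mathcal L_r)=\tilde\Theta\big(1+\min\{T,\ (rT)^{2/3}/w^{1/3},\ d^2/w\}\big).$$
> This is the combination of Thms. 4.1, 4.2 and 4.3.

### 3.2 Vector Chasing

In the *vector chasing* problem, player $i\in\{1,\dots,K\}$ holds a block-diagonal matrix $M_i$ with $m$ blocks. All blocks are independent and Haar-distributed on the orthogonal group $O(n)$. Put
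$$v_0=(e_1,\dots,e_1)/\sqrt m,\qquad v_i=M_iv_{i-1}.$$
In each of $\ell$ rounds, all players simultaneously broadcast $W$ bits. A message may depend on the sender's matrix, the earlier rounds and shared randomness. Finally, player $i$ outputs $\hat v_i$. The *explained variance* is
$$R=1-\frac1K\sum_{i=1}^K\mathbb E\|\hat v_i-v_i\|^2 .$$

> **Theorem 3.2.** For every protocol, every $\kappa>0$ and every even $q$ with $2\le q\le n/4$,
> $$R\le\frac{\ell+1}{K}\,e^{16\kappa+6q/n}+\frac1q+\frac{2\ell W}{\kappa\,mnq}. \tag{3}$$
> In particular, if $n\ge64$ and $R\ge1/2$, then
> $$\ell W\ge2^{-11}\,mn^2\,\ln\frac{K}{18(\ell+1)}. \tag{4}$$
> Proof in App. A.1.

Intuitively, a player who does not yet know its incoming vector can pass it on only by describing a constant fraction of its matrix. The difficulty is that a rough description already lets a small part of the vector move ahead. These parts accumulate, so a round-by-round induction loses a factor $\ell$. The proof instead tracks the large eigenvalues of the conditional second moment of each $v_i$, and charges each disclosed direction of a matrix only once.

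### 3.3 The Interpolation Curve

> **Theorem 3.3.** Let the $A_t$ be independent Haar matrices in $O(d)$, let $b_1=A_1e_1$, and let $b_t=0$ for $t>1$. Every diagonal solver satisfies
> $$1-\frac1T\sum_{t=1}^T\mathbb E\|\hat h_t-h_t\|^2\ \le\ \frac{\ell+1}{T}+C\Big(\frac{\ell W}{d^2}\Big)^{1/3}.$$
> If $d\ge64$ and the left side is at least $1/2$, then $\ell W\ge2^{-11}d^2\ln\frac{T}{18(\ell+1)}$. Proof in App. A.2.

The Jacobi iteration $h_t^j=A_th_{t-1}^{j-1}+b_t$, started at $h_t^0=b_t$, recovers the first $\ell+1$ states and outputs zero afterwards. Up to rounding, it attains $(\ell+1)/T$ for $\ell<T$. Thus, **while $\ell W=o(d^2)$, no solver improves on one token per iteration by more than $o(1)$ of the variance.**

The proof uses only that each token broadcasts $W$ bits per layer. Thm. 3.3 therefore also holds for attention and hybrid models whose keys and values occupy $W\ge d$ bits per token and layer.

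## 4 Structured Mixers

### 4.1 Required Number of Iterations

A structured transition is too simple to be a Haar matrix, but a block of them can build one. The rates in Tab. 1 reflect how quickly this happens. A block of $B$ Householder tokens builds one orthogonal matrix of dimension about $rB$, with about $(rB)^2$ parameters. A block of $B$ Kronecker tokens builds about $d/B$ such matrices of dimension about $B$, with about $dB$ parameters in total. By Thm. 3.2, a solver must either transmit that many bits or cross the blocks one at a time.

> **Theorem 4.1.** At any precision, a $\frac12$-accurate diagonal solver satisfies
> - $\ell\ge c\min\{T,\ d^2/W\}$ for $\mathcal D$;
> - $\ell\ge c\min\{\sqrt{Td/(W\log(Td))},\ d^2/W\}$ for $\mathcal K$;
> - $\ell\ge c\min\{T,\ (rT)^{2/3}/W^{1/3},\ d^2/W\}$ for $\mathcal H_r$ and $\mathcal L_r$.
>
> These bounds hold even if accuracy is required only when all $A_t$ are orthogonal and all $\|h_t\|=1$. Proof in App. B.1.

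The hard recurrences never amplify errors, so the obstruction is unrelated to instability. The proof also applies to any associative scan with $W$-bit summaries, such as a block-diagonal one.

### 4.2 Dense and Kronecker Solvers

All our solvers use gates in $\{0,1\}$. Their scans only copy and add fixed-point numbers, so sequential, chunkwise and parallel implementations agree.

> **Theorem 4.2.** In the setting of Thm. 3.1, put $k=\max\{2,\lceil d^2/w\rceil\}$. Then
> $$\ell^*(\mathcal D)\le\min\Big\{T,\ Ck\Big(1+\frac{\log T}{\log k}\Big)\Big\},\qquad \ell^*(\mathcal K)\le C\big(1+\sqrt{Td/w}\big).$$
> Proof in App. B.2.

The first bound applies to all four families. Its solver stores matrix products at only every $k$-th token, so its total working memory is $O(Tw)$. For $w=\Theta(d)$ and $T=\Theta(d^a)$ with fixed $a>1$, Thms. 3.3 and 4.2 give $\ell^*(\mathcal D)=\Theta(d)$ with no logarithmic loss.

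### 4.3 A Multilevel Householder Solver

The chunkwise method for Householder products uses the WY representation (Bischof & Van Loan, 1987; Yang et al., 2024), which needs the inner products of the vectors $u_t$ within a chunk. Passing $B$ such vectors through the scan costs $Bd/w$ iterations, and crossing the chunks costs $rT/B$. The best choice of $B$ gives $\sqrt{rTd/w}$.

We reduce the first cost to $\tilde O(1+B^2/w)$. Inner products across the two halves of a dyadic interval of length $k$ are estimated from random sketches (Sarlós, 2006) of dimension about $B^2/k$. Short intervals are numerous and receive accurate sketches, while long intervals are few and receive coarse ones. A multigrid correction then removes the sketching error.

> **Theorem 4.3.** In the setting of Thm. 3.1, $\ell^*(\mathcal H_r)=\tilde O\big(1+(rT)^{2/3}/w^{1/3}\big)$. Proof in App. B.3.

For $r=1$ and $T=w=d$, Jacobi takes about $d$ scans and the chunkwise method about $d^{1/2}$. The optimum is $d^{1/3}$, up to logarithms.

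## 5 Discussion

A Fixed-Point RNN never forms products of transitions, but in the worst case it still pays for them. On long sequences, the number of iterations times the scan width must reach about $d^2$. This holds even with one reflection per token. It also limits contraction arguments. If a solver has error at most $\mathrm{poly}(Td)\gamma^\ell$ on one of our families, down to the rounding level, then $1-\gamma=\tilde O(1/\ell^*)$.

The results have three limitations. First, they are worst-case statements about the families of Sec. 2. They do not predict the iteration count of a trained model, of a strictly contractive parametrization, or on a small fixed task such as $A_5$.

Second, token-wise computation and memory are not charged. This strengthens the lower bounds, but the upper bounds count scans and not running time. The Kronecker solver in particular does substantial sequential work inside each token.

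Third, the lower bounds concern parallel scans at finite precision. Some such restriction is necessary, because an arbitrary token-wise map could encode a whole matrix in one exact real number.

**Conclusion.** We determined how many diagonal iterations are needed to reach a dense linear RNN, for unstructured transitions and for the three mixer structures of Fixed-Point RNNs. Until it saturates at $d^2/w$, this number grows as $T$, $T^{1/2}$ or $T^{2/3}$, depending on the structure. Whether the multilevel Householder solver yields a faster GPU kernel remains open.

# Appendices

## A Fixed-Point Iterations as Protocols (Sec. 3)

### A.1 Proof for Theorem 3.2 (Vector chasing)

Fix the shared randomness. Write $M_{i,a}$ for block $a$ of $M_i$, and put $y_{i,a}=M_{i,a}\cdots M_{1,a}e_1$. All divergences use natural logarithms.

**Step 1: additional disclosures.** We extend the protocol by announcements that the original messages and outputs ignore. For each $(i,a)$ we maintain a public subspace $V_{i,a}\subseteq\mathbb R^n$ on which $M_{i,a}$ has been disclosed. Initially it is $\{0\}$.

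At any moment, let $\nu_i$ be the law of $M_i$ given the earlier rounds and what player $i$ has announced so far in the current round. Let $\mu_i$ be the product Haar law conditioned only on the disclosed restrictions, with the subspaces treated as fixed. For a unit vector $e\perp V_{i,a}$, the vector $M_{i,a}e$ is uniform under $\mu_i$ on the unit sphere of $(M_{i,a}V_{i,a})^\perp$. Call $(a,e)$ *exposed* if
$$\mathrm{KL}\big(\mathrm{law}_{\nu_i}(M_{i,a}e)\,\big\|\,\mathrm{law}_{\mu_i}(M_{i,a}e)\big)>\kappa n .$$

In each round, after sending its message, player $i$ repeats the following until no pair is exposed:

1. Choose an exposed pair $(a,e)$, announce $M_{i,a}e$, and add $e$ to $V_{i,a}$.
2. If now $\dim V_{i,a}\ge n/2$, announce all of $M_{i,a}$ and set $V_{i,a}=\mathbb R^n$.

The loop terminates because the dimensions increase. The divergence is lower semicontinuous in $e$, so the choice can be made measurably by taking the first exposed pair in a countable dense list.

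Let $\mathcal F_j$ be generated by all announcements through round $j$. What player $i$ announces in round $j$ is a function of $M_i$ and $\mathcal F_{j-1}$. By induction, the matrices $M_1,\dots,M_K$ are therefore independent given $\mathcal F_j$, with laws $\nu_i$.

To count disclosures, consider $D_i=\mathrm{KL}(\nu_i\|\mu_i)$. It is nonnegative and starts at zero. A message leaves $\mu_i$ unchanged and raises $\mathbb ED_i$ by its conditional mutual information with $M_i$, which is at most $W$. By the chain rule, a disclosure lowers $D_i$ in conditional expectation by the divergence of the disclosed quantity. This decrease is at least $\kappa n$ in item 1 and at least zero in item 2.

Hence item 1 is executed at most $\ell W/(\kappa n)$ times in expectation. Item 2 at most doubles a dimension. If $P_{i,a}^j$ denotes the projection onto $V_{i,a}$ after round $j$, we obtain
$$\sum_{a=1}^m\mathbb E\operatorname{tr}P_{i,a}^\ell\le\frac{2\ell W}{\kappa n}. \tag{5}$$

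Until the last step, fix a block $a$ and drop it from the notation. Put $\sigma=e^{-16\kappa-6q/n}$.

**Step 2: undisclosed directions are scattered.** We claim that for every $j\in\{0,\dots,\ell\}$, every $\mathcal F_j$-measurable subspace $E$ of dimension at most $q$, and every $y\in\mathbb R^n$,
$$\mathbb E\big[\operatorname{dist}(M_iy,E)^2\mid\mathcal F_j\big]\ge\sigma\|(I-P_i^j)y\|^2. \tag{6}$$

Assume $(I-P_i^j)y\ne0$ and let $e$ be its normalization. The space $F=(M_iV_i)^\perp$ then has dimension $n'>n/2$. Choose a $q$-dimensional subspace $E'\subseteq F$ that contains the projection of $E$ onto $F$. Projecting onto $F$ gives
$$\operatorname{dist}(M_iy,E)^2\ge\|(I-P_i^j)y\|^2\,\zeta,\qquad \zeta=\operatorname{dist}(M_ie,E')^2 .$$

Under $\mu_i$, the variable $\zeta$ has law $\mathrm{Beta}(\alpha,q/2)$ with $\alpha=(n'-q)/2\ge n/8$. Since $q$ is even,
$$\mathbb E_{\mu_i}\zeta^{-n/16}=\prod_{k=0}^{q/2-1}\frac{\alpha+k}{\alpha+k-n/16}\le2^{q/2}.$$

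No pair is exposed at the end of a round, or at $j=0$. We apply the variational inequality $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\ln\mathbb E_\mu e^f$ to the two laws of $M_ie$ and get
$$-\frac n{16}\,\mathbb E_{\nu_i}\ln\zeta\le\kappa n+\frac q2\ln2 .$$
Jensen's inequality and $8\ln2<6$ give $\mathbb E_{\nu_i}\zeta\ge\sigma$. This proves (6).

**Step 3: a bound for each round.** Put $\theta=1/q$ and define
$$\rho_i^j=\mathbb E[y_iy_i^\top\mid\mathcal F_j],\qquad X_i^j=(\rho_i^j-\theta I)_+,\qquad s_i^j=\operatorname{tr}\big((I-P_i^j)X_{i-1}^j\big).$$
Here $(\cdot)_+$ is the positive part of a symmetric matrix. The number $s_i^j\ge0$ measures how much of $y_{i-1}$ is publicly localized in directions where $M_i$ is undisclosed. We show that
$$\sum_{i=1}^Ks_i^j\le1/\sigma\qquad\text{for every }j. \tag{7}$$

Let $\Pi$ project onto the eigenvectors of $\rho_i^j$ with eigenvalue above $\theta$. Since $\operatorname{tr}\rho_i^j=1$, its rank is less than $q$. The matrix $G=\mathbb E[M_i^\top\Pi M_i\mid\mathcal F_j]$ is positive semidefinite and has the same trace as $\Pi$. Applying (6) to the range of $\Pi$ gives
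$$I-G\succeq\sigma(I-P_i^j).$$

Conditional independence gives $\rho_i^j=\mathbb E[M_i\rho_{i-1}^jM_i^\top\mid\mathcal F_j]$. Therefore
$$\operatorname{tr}X_i^j=\operatorname{tr}\big(\Pi(\rho_i^j-\theta I)\big)=\operatorname{tr}\big(G(\rho_{i-1}^j-\theta I)\big)\le\operatorname{tr}(GX_{i-1}^j)\le\operatorname{tr}X_{i-1}^j-\sigma s_i^j .$$
Summing over $i$ and using $\operatorname{tr}X_0^j\le1$ proves (7).

**Step 4: a bound for each player.** The projection $\Delta^j=P_i^{j+1}-P_i^j$ is a function of $M_i$'s full block-diagonal matrix and $\mathcal F_j$. It is thus independent of $y_{i-1}$ given $\mathcal F_j$. Moreover, $\Delta^j\preceq I-P_i^j$ and $\rho_{i-1}^j\preceq\theta I+X_{i-1}^j$. Hence
$$\mathbb E\operatorname{tr}(P_i^\ell\rho_{i-1}^\ell)=\sum_{j<\ell}\mathbb E\|\Delta^jy_{i-1}\|^2=\sum_{j<\ell}\mathbb E\operatorname{tr}(\Delta^j\rho_{i-1}^j)\le\theta\,\mathbb E\operatorname{tr}P_i^\ell+\sum_{j<\ell}\mathbb Es_i^j .$$

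Since $X_{i-1}^\ell\preceq\rho_{i-1}^\ell$, we also have $\operatorname{tr}X_{i-1}^\ell\le\operatorname{tr}(P_i^\ell\rho_{i-1}^\ell)+s_i^\ell$. We combine the two inequalities, sum over $i$ and use (7):
$$\sum_{i=1}^K\mathbb E\operatorname{tr}X_{i-1}^\ell\le\theta\sum_{i=1}^K\mathbb E\operatorname{tr}P_i^\ell+\frac{\ell+1}{\sigma}. \tag{8}$$

**Step 5: estimation error.** Given $\mathcal F_\ell$ and the input of player $i$, the conditional mean of $y_{i,a}$ is $M_{i,a}\bar y$, where $\bar y=\mathbb E[y_{i-1,a}\mid\mathcal F_\ell]$. Any estimate of $y_{i,a}$ by player $i$ therefore has mean squared error at least $1-\mathbb E\|\bar y\|^2$. Because $\bar y\bar y^\top\preceq\rho_{i-1,a}^\ell$,
$$\|\bar y\|^2\le\|\rho_{i-1,a}^\ell\|\le\theta+\operatorname{tr}X_{i-1,a}^\ell .$$
Averaging over $i$ and $a$ and applying (8) and (5) proves (3).

For (4), put $\beta=\ell W/(mn^2)$. Choose $\kappa=128\beta$ and an even $q\in[n/8,n/4]$. The last two terms of (3) are then at most $1/8$ each. So $R\ge1/2$ forces
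$$\frac{\ell+1}K\,e^{2048\beta+3/2}\ge\frac14 .$$
Since $4e^{3/2}<18$, this is (4). ∎

### A.2 Proof for Theorem 3.3 (Interpolation curve)

**Lemma A.1** (cf. Zubić et al., 2026). *Split the sequence into dyadic blocks of equal length and give each block to one player. Then $\ell$ rounds of $W$-bit broadcasts let every player compute the solver's outputs on its block.*

*Proof.* In each iteration, a player computes the gates and inputs of its tokens and broadcasts the summary of its block. Each state received by its tokens is computed from dyadic intervals that either lie inside its block or are unions of whole blocks. The player now knows the summaries of all these intervals. ∎

Apply the lemma with blocks of length one, and use Thm. 3.2 with $K=T$, $m=1$ and $n=d$. The second claim of Thm. 3.3 is (4).

For the first claim, put $\delta=(\ell W/d^2)^{1/3}\ge d^{-1/3}$. The claim is trivial if $\delta>1/8$ or $\ell+1>T$. Otherwise take $\kappa=\delta$ and an even $q\in[\delta d,2\delta d]$. Then (3) gives
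$$R\le\frac{\ell+1}Te^{28\delta}+\delta^2+2\delta\le\frac{\ell+1}T+C\delta .\qquad∎$$

## B Structured Mixers (Sec. 4)

### B.1 Proof for Theorem 4.1 (Lower bounds)

**Lemma B.1.** *Let $n\ge64$, $mn\le d$ and $mn^2\ge2^{11}\ell W$. Suppose that every block-diagonal matrix with $m$ blocks in $O(n)$, padded by an identity block, is within $1/(10T)$ of a product of $B$ orthogonal members of a family. If an $\ell$-iteration solver is $\frac12$-accurate for this family, then $T\le200\,\ell B$.*

*Proof.* Pad the products with identities so that their length is a power of two $B'<2B$. If $B'>T$, there is nothing to prove. Otherwise, consider vector chasing with $K=T/B'$ players.

Each player rounds its matrix to a fixed finite $1/(10T)$-net and uses the corresponding product as its block of transitions. Set $b_1=A_1v_0$ and all other $b_t=0$. By orthogonality, $\|h_{iB'}-v_i\|\le1/5$ for every $i$.

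Lemma A.1 now gives a protocol with mean squared error at most $(1/2+1/5)^2<1/2$. By (4), $K\le18e(\ell+1)\le100\ell$. ∎

**Dense, Householder and low-rank transitions.** Take $m=1$ and $n=\lceil(2^{11}\ell W)^{1/2}\rceil\ge64$. If $n>d$, then $\ell\ge cd^2/W$. So assume $n\le d$.

For $\mathcal D$, Lemma B.1 with $B=1$ gives $\ell\ge cT$.

For $\mathcal L_r\subseteq\mathcal H_r$, note that every orthogonal matrix is a product of two symmetric orthogonal matrices. This follows from the real normal form, since a planar rotation is a product of two reflections. Each symmetric factor has the form $I-2\sum_iu_iu_i^\top$ with at most $n$ orthonormal vectors. It is therefore a product of $\lceil n/r\rceil$ orthogonal members of $\mathcal L_r$.

Lemma B.1 with $B=2\lceil n/r\rceil$ gives
$$T\le C\ell\big(1+\sqrt{\ell W}/r\big).$$
Hence $\ell\ge c\min\{T,(rT)^{2/3}/W^{1/3}\}$.

**Kronecker transitions.** Take $n=\lceil2^{12}\ell W/d\rceil\ge64$. If $n>d$, then again $\ell\ge cd^2/W$. Otherwise $m=\lfloor d/n\rfloor$ satisfies $mn^2\ge dn/2\ge2^{11}\ell W$.

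Every element of $O(n)$ is a product of a diagonal sign matrix and at most $2n$ *layers*, where a layer rotates disjoint pairs of consecutive coordinates. This is parallel Givens elimination (Sameh & Kuck, 1978): for $i>j$, entry $(i,j)$ is annihilated by rotating rows $i-1$ and $i$ at step $n-i+2j-1$. All $m$ blocks can share the same $2n$ layers.

View the coordinates of $\mathbb R^{\sqrt d}\otimes\mathbb R^{\sqrt d}$ as a square grid. Number them row by row, reversing direction in alternate rows, so that consecutive coordinates are neighbors in the grid. The edges of the grid split into four matchings according to their direction and parity. A layer is thus a product of four matrices, each of which rotates the pairs of one matching by individual angles in $[-\pi,\pi]$.

Fix one matching, and let $G(\varphi)$ rotate all its pairs by the same angle $\varphi$. This matrix has the form $I\otimes Q$ or $Q\otimes I$ with $Q$ orthogonal. For a diagonal sign matrix $\Lambda$, the product $\Lambda G(\varphi)\Lambda$ uses two tokens. It rotates each pair by $\pm\varphi$, and the signs can be chosen independently.

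Every angle in $[-\pi,\pi]$ is within $\pi2^{-J}$ of a sum $\sum_{j=1}^J\pm\pi2^{-j}$. Consequently, $16nJ+1$ tokens approximate the block-diagonal matrix within $8\pi n2^{-J}$. Choose $J=O(\log(Td))$ so that this error is at most $1/(10T)$. Lemma B.1 gives
$$T\le C\ell n\log(Td)\le C'\ell^2W\log(Td)/d .\qquad∎$$

### B.2 Proof for Theorem 4.2 (Dense and Kronecker solvers)

**Scan primitives.** With gates in $\{0,1\}$, one channel can send a number from token $s$ to all tokens in $(s,t]$. It can also sum numbers over an interval and deliver the result to the last token. Operations on disjoint intervals can share a channel. A step that needs $N$ channels takes $\lceil N/w\rceil$ iterations.

Transmitted numbers are rounded to multiples of $\eta_0=2^{-\lfloor p/2\rfloor}$. They will be bounded by a fixed polynomial in $Td$, so for large $C_0$ the scans themselves are exact. We call an error *negligible* if it is at most $\eta_0$ times a polynomial in $Td$ that does not depend on $C_0$. All operations are causal, so an incomplete last block may be padded with imaginary tokens.

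**Dense transitions.** Jacobi iteration uses at most $T$ scans and has negligible error. For the other bound, arrange the sequence in a $k$-ary tree of intervals. Call the last token of an interval its *head*. The head of a leaf knows the affine map of that leaf.

Suppose the heads of $k$ siblings know their affine maps. To compute the map of the parent, pass its $d$ columns and its offset through these heads in a pipeline. Each head forwards $\lfloor w/d\rfloor$ vectors per iteration. This takes $O(k+d^2/w)=O(k)$ iterations, simultaneously for all parents on one level.

Next descend the tree. Given the state entering a parent, passing it through the $k$ heads gives the states entering and leaving all its children. This takes $O(k)$ iterations per level, and there are $O(1+\log T/\log k)$ levels.

The exact linear parts have norm at most $1$, and the exact offsets and states have norm at most $T$. Rounding errors therefore grow by a factor $O(k)$ per level, apart from a single factor $T$ when a linear part acts on a vector. The total factor is polynomial in $Td$, so the final error is negligible.

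**Kronecker transitions.** A token consists of $4d$ numbers. Use blocks of length $B=\lceil\sqrt{Tw/d}\rceil$. In $O(1+Bd/w)$ iterations, each token sends its numbers to all later tokens of its block.

Then process the blocks in order. One scan sends the incoming state to a whole block, and each token of the block computes its own state locally. This adds $\lceil T/B\rceil$ iterations. The error is negligible because the transitions are non-expansive. ∎

### B.3 Proof for Theorem 4.3 (Multilevel Householder solver)

Split each token into $r$ virtual tokens with one factor each, and attach $b_t$ to the last one. A real token simulates its virtual tokens by composing their scan updates. We may thus assume that there are $N=rT$ tokens with $A_t=I-\alpha_tu_tu_t^\top$.

If $Nw>d^3$, then $d^2/w<N^{2/3}/w^{1/3}$ and Thm. 4.2 suffices. Otherwise let $B\le d$ be the largest power of two not exceeding $(Nw)^{1/3}$. Divide the sequence into blocks of length $B$, and put $L=\lceil\log_2(Td)\rceil$.

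Below, $J$ denotes a dyadic subinterval of a block, with earlier half $J'$ and later half $J''$. The matrix $U_J$ has rows $u_t^\top$ for $t\in J$, and $\Pi_J$ projects onto their span.

**Step 1: sketches.** For each dyadic length $k$ with $2\le k\le B$, put
$$\eta_k=\frac{k}{100BL},\qquad n_k=\big\lceil C(k+L)/\eta_k^2\big\rceil .$$
Use the shared seed to draw an $n_k\times d$ matrix $S_k$ with independent $\mathcal N(0,1/n_k)$ entries.

On a fixed subspace of dimension at most $k$, the singular values of $S_k$ lie within $1\pm(\sqrt k+\tau)/\sqrt{n_k}$ with probability at least $1-2e^{-\tau^2/2}$ (Davidson & Szarek, 2001). By a union bound, with probability at least $1-(Td)^{-10}$,
$$\big\|\Pi_J(S_{|J|}^\top S_{|J|}-I)\Pi_J\big\|\le\eta_{|J|}\qquad\text{for all }J\text{ with }|J|\ge2. \tag{9}$$
We assume (9) until the final paragraph.

**Step 2: approximate transitions.** We construct lower triangular matrices $\Gamma_J$ and set
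$$\tilde A_J=I+U_J^\top\Gamma_JU_J .$$
Token $t$ stores row $t$ of $\Gamma_J$. For a leaf, $\Gamma_{\{t\}}=-\alpha_t$, so $\tilde A_{\{t\}}=A_t$. For $|J|=k\ge2$, put
$$\Gamma_J=\begin{pmatrix}\Gamma_{J'}&0\\ \Gamma_{J''}U_{J''}S_k^\top S_kU_{J'}^\top\Gamma_{J'}+E_J&\Gamma_{J''}\end{pmatrix}.$$

To compute this matrix, each token of $J$ sends its sketch $S_ku_t$ and its row from the previous level to the later tokens of $J$. Since $\Gamma_{J''}$ is lower triangular, every token can then form its new row. The matrix $E_J$ is the error caused by rounding these transmissions.

One level needs $O(kn_k+k^2)=O(B^2L^3)$ channels. All blocks are treated in parallel, so the construction takes $O(L+B^2L^4/w)$ iterations.

**Step 3: the defects are summable.** Multiplying out gives
$$\tilde A_J-\tilde A_{J''}\tilde A_{J'}=(\tilde A_{J''}-I)(S_k^\top S_k-I)(\tilde A_{J'}-I)+U_{J''}^\top E_JU_{J'}. \tag{10}$$
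Let $\delta_J$ be the norm of this matrix. We prove by induction on $k$ that

- $\|E_J\|\le\eta_k/B$ and $\delta_J\le10\eta_k$;
- $\|\tilde A_J\|\le\prod_{H\subseteq J}(1+\delta_H)\le2$, where $H$ ranges over dyadic intervals of length at least two;
- $\|\Gamma_JU_J\|,\ \|U_J^\top\Gamma_J\|\le2k^4$ and $\|\Gamma_J\|\le Ck^8$.

The bounds on $\Gamma_{J'}$ and $\Gamma_{J''}$ make $E_J$ negligible, so $\|E_J\|\le\eta_k/B$ for large $C_0$. In (10), the two outer factors of the first term have norm at most $3$ and absorb $\Pi_J$. By (9), $\delta_J\le9\eta_k+\eta_k$.

A block contains $B/k$ intervals of length $k$ and has at most $L$ such levels. Hence, within a block,
$$\sum_J\delta_J\le\sum_k\frac Bk\cdot10\eta_k\le\frac1{10}. \tag{11}$$
The same bound holds for the levels constructed so far. Together with $\|\tilde A_J\|\le\|\tilde A_{J''}\|\|\tilde A_{J'}\|+\delta_J$, it gives the second item.

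For the third item, put $\Sigma=\Pi_JS_k^\top S_k\Pi_J$, so that $\|\Sigma\|\le2$. The two block rows of $\Gamma_JU_J$ are
$$\Gamma_{J'}U_{J'}\qquad\text{and}\qquad\Gamma_{J''}U_{J''}\big(I+\Sigma(\tilde A_{J'}-I)\big)+E_JU_{J'} .$$
A norm bound $x\ge2$ on the children thus gives the bound $8x+1\le9x$ on the parent. The bound at a leaf is $2$, which yields $2k^4$. The argument for $U_J^\top\Gamma_J$ is symmetric. Finally, the new block of $\Gamma_J$ is $(\Gamma_{J''}U_{J''})\Sigma(U_{J'}^\top\Gamma_{J'})+E_J$, which gives the last bound and completes the induction.

The second item and (11) also show that any product of matrices $\tilde A_J$ over disjoint intervals of one block has norm at most $2$.

**Step 4: one correction cycle.** Suppose the token preceding $J$ holds a vector $y$. Then $O(1)$ scans deliver $\tilde A_Jy$ to the last token of $J$:

1. Send $y$ to all tokens of $J$.
2. Send each scalar $u_t^\top y$ to the later tokens of $J$. This uses $|J|\le w$ channels.
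3. Sum the vectors $(\Gamma_JU_Jy)_t\,u_t$ over $t\in J$, and add $y$.

Number the tokens of a block $1,\dots,B$. Given vectors $f_t$, we approximately solve $g_t=A_tg_{t-1}+f_t$ with $g_0=0$. First ascend the tree and compute
$$f_{\{t\}}=f_t,\qquad f_J=\tilde A_{J''}f_{J'}+f_{J''}.$$
Then descend and compute
$$g_t=\tilde A_Jg_s+f_J,\qquad\text{where }J=(s,t]\text{ is the largest dyadic interval ending at }t.$$
This takes $O(L)$ iterations. We claim that, in exact arithmetic,
$$\sum_t\|g_t-A_tg_{t-1}-f_t\|\le\frac15\sum_t\|f_t\|. \tag{12}$$

Each $g_t$ is a sum of the vectors $f_s$, $s\le t$, each multiplied by a product of matrices $\tilde A_J$ over disjoint intervals. Thus $\max_t\|g_t\|\le2\sum_t\|f_t\|$.

Fix $t$. Let $J_0$ be the largest dyadic interval ending at $t$, and put $J_{a+1}=J_a''$ until the leaf $\{t\}$ is reached. Write $J_a=(s_a,t]$ and $\phi_a=\tilde A_{J_a}g_{s_a}+f_{J_a}$. The first of these vectors is $g_t$, and the last is $A_tg_{t-1}+f_t$.

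The earlier half $J_a'$ is the largest dyadic interval ending at $s_{a+1}$. Therefore $g_{s_{a+1}}=\tilde A_{J_a'}g_{s_a}+f_{J_a'}$, and
$$\phi_a-\phi_{a+1}=\big(\tilde A_{J_a}-\tilde A_{J_a''}\tilde A_{J_a'}\big)g_{s_a}.$$
Each interval occurs here for only one $t$, namely its right endpoint. Summing over $a$ and $t$ and using (11) proves (12). By the polynomial bounds of Step 3, rounding adds only a negligible term to (12).

**Step 5: the solver.** Process the blocks from left to right. Start with $\hat h=0$ in the current block. Compute the residuals
$$f_t=A_t\hat h_{t-1}+b_t-\hat h_t,$$
run one correction cycle, and replace $\hat h$ by $\hat h+g$. By (12), the sum of the residual norms in the block is negligible after $O(L)$ repetitions.

The transitions are non-expansive, so $\|\hat h_t-h_t\|$ is at most the sum of the residual norms over the whole sequence. For large $C_0$, this is at most $\varepsilon/2$. The total number of iterations is
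$$O\big(L+B^2L^4/w+L^2(1+N/B)\big)=\tilde O\big(1+N^{2/3}/w^{1/3}\big).$$

Finally, project each output onto the ball of radius $T$, which contains $h_t$. If (9) fails, the error is then at most $2T$. This event contributes at most $4T^2(Td)^{-10}\le\varepsilon^2/2$ to the mean squared error, so the solver is $\varepsilon$-accurate. ∎
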